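# The $3^d$ Barrier for Generalized Fourier Analysis on the Boolean Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

The Walsh–Hadamard transform of a table with $2^d$ entries takes nearly linear time. Ferrere et al. (2025) extended this transform to every full-support measure through the Hoeffding Functional Decomposition, and they obtain it from a linear system of size $2^d$. We determine how far this computation can be improved. The generalized transform can be computed with $O(3^d)$ operations, and the base $3$ is optimal under the hyperclique hypothesis. The lower bound holds for a *single main effect* of a function bounded by $1$, with additive error $1/3$, under measures whose density is arbitrarily close to $1$ everywhere. At high accuracy, any smaller base would also give an exponential speedup for CNF satisfiability with exponentially many clauses. We further find the optimal base when all interactions have order at most $\alpha d$. It equals $2$ up to $\alpha\approx0.227$ and reaches $3$ at $\alpha=2/3$.

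## 1 Introduction

Fourier analysis of pseudo-Boolean functions owes much of its practical value to a fast algorithm. Under a product measure, all $2^d$ coefficients are obtained in $O(d2^d)$ operations (Yates, 1937).

Ferrere et al. (2025) remove the independence assumption. They divide each parity function by the corresponding marginal density and show that the resulting basis yields the Hoeffding Functional Decomposition (HFD). Their *Generalized Fourier Transform* inverts a $2^d\times2^d$ matrix, which costs $O(8^d)$ operations by elimination. Its input and output still have only $O(2^d)$ entries, so one may hope that the fast algorithm generalizes too.

In this paper, we show that the cost falls to $3^d$, the number of entries in all the marginal tables together. We then give a reduction showing that it falls no further, unless exhaustive search can be beaten on very general problems.

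**Contributions.**

- **A faster transform.** We compute the transform and its inverse in $O(3^d)$ operations for every full-support measure.
- **A matching lower bound.** We embed a count over $3^{(1-\varepsilon)d}$ candidates into one main effect of a bounded function, under an almost uniform measure. Under the hyperclique hypothesis, no algorithm approximates this effect in time $(3-\varepsilon)^d$. The same holds for the table of Shapley-type attributions of one feature.
- **The cost of truncation.** For functions of order at most $\alpha d$, we obtain matching exponents for every $\alpha$.

**Outline of the paper.** After reviewing earlier work in Section 2, we fix the setting and the hardness assumptions in Section 3. Section 4 states the results and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Related Work

The HFD goes back to Hoeffding (1948). Its version for dependent inputs is due to Stone (1994), Hooker (2007) and Chastaing et al. (2012). The explicit basis of Ferrere et al. (2025) has since been extended to categorical and continuous inputs (Ferrere et al., 2026a,b). The categorical algorithm costs $O(8^d)$ on the full hypercube. For tree ensembles, Lengerich et al. (2020) move mass from higher to lower orders iteratively, and Bénard (2025) estimates the components from a sample. Our algorithm also works from the top order down. It is a short consequence of the triangular structure noted in the appendix of Ferrere et al. (2025), and our main contribution is the lower bound.

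Hardness results for explanations, such as those of Van den Broeck et al. (2022) for SHAP, concern succinctly described models. They do not separate $2^d$ from $3^d$. We know of no earlier lower bound, conditional or not, that exceeds the table size by a polynomial factor for the HFD. The closest work in spirit is that of Brand et al. (2026), who use hypercliques to study the complexity of Kronecker products of tensors with many modes.

Optimal bases have usually been derived from the Strong Exponential Time Hypothesis for formulas of bounded width. That hypothesis implies the Exponential Time Hypothesis, whose refutation was reported in 2026 (see MIT Hardness Group et al., 2026; Molter, 2026). We use neither. We reduce from dense problems to which, as far as we know, the reported algorithms do not extend.

Several of our tools are classical:

- Re-encoding blocks of bits as ternary words follows Lokshtanov et al. (2011).
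- Reading a symbol from the rest of a parity check is the principle of batch codes (Ishai et al., 2004).
- Unique neighbors and closures in expanders come from coding theory (Sipser and Spielman, 1996) and proof complexity (Alekhnovich et al., 2004).
- The exponential growth of inverses of triangular Toeplitz matrices is described by Reichel and Trefethen (1992).

## 3 Background

**Notations.** We write the hypercube as $\{-1,1\}^d$ and set $\chi_S(x)=\prod_{i\in S}x_i$. The symbol $\mathrm E$ is the uniform average, and $\mathrm E_S$ averages out the coordinates outside $S$. The Walsh coefficients of $g$ are $\widetilde g(S)=\mathrm E[g\chi_S]$. We use the norm $\|g\|=\sum_S|\widetilde g(S)|$ and its operator norm. This norm is submultiplicative, does not increase under $\mathrm E_S$, and satisfies $\|g\|_\infty\le\|g\|\le2^d\|g\|_\infty$. The binary entropy is denoted by $H$.

**Generalized Fourier Analysis.** Let $p$ be a positive probability mass function and let $h=2^dp$ be its density. Ferrere et al. (2025) prove that every $f$ has a unique expansion

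$$f=\sum_{S\subseteq[d]}\widehat f(S)\,\psi_S,\qquad \psi_S=\frac{\chi_S}{\mathrm E_Sh}.$$

They also prove that $\psi_S$ is orthogonal under $p$ to all functions of $x_T$ for $T\subsetneq S$. We call $\widehat f(\{1\})$ the *main effect* of the first feature.

For any positive function $h$, normalized or not, define a linear operator by $W_h\chi_S=\chi_S/\mathrm E_Sh$. Its matrix in the parity basis is triangular with positive diagonal:

$$(W_h)_{T,S}=\mathbf 1_{\{T\subseteq S\}}\;\mathrm E\!\left[\chi_{S\setminus T}/\mathrm E_Sh\right].\tag{1}$$

When $h$ is a density, the numbers $\widehat f(S)$ are the Walsh coefficients of $W_h^{-1}f$. In particular, $f$ has no HFD component of order above $k$ exactly when it has degree at most $k$.

**Hardness Assumptions.** Algorithms may be randomized, with bounded error.

**Assumption 3.1 (Hypercliques).** For all $\varepsilon,\eta>0$ there are integers $2\le w\le\eta\ell$ such that the $\ell$-cliques of $w$-uniform hypergraphs on $N$ vertices cannot be counted in time $O(N^{(1-\varepsilon)\ell})$.

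**Assumption 3.2 (Dense satisfiability).** For all $\varepsilon,\eta>0$, satisfiability of CNF formulas with $n$ variables and up to $2^{\eta n}$ clauses of arbitrary width cannot be decided in time $O(2^{(1-\varepsilon)n})$.

The hyperclique hypothesis (Lincoln et al., 2018) states that detecting such a clique takes time $N^{\ell-o(1)}$ whenever $\ell>w\ge3$. It implies both assumptions, because clique detection is a CNF formula with $\ell\lceil\log_2N\rceil$ variables and $O(N^w)$ clauses. Assumption 3.2 also follows from the analogous hypothesis for formulas with polynomially many clauses (Pătraşcu and Williams, 2010).

**Problem Formulation.** We are given the tables of $p$ and $f$, whose entries are rationals of at most $B$ bits. We call them an *$(\alpha,\delta)$-instance* if

$$\|h-1\|_\infty\le\delta,\qquad\|f\|_\infty\le1,\qquad\deg f\le\alpha d.$$

We seek the least $\gamma\ge1$ for which $\widehat f$ can be computed in time $2^{\gamma d}\operatorname{poly}(d,B)$. The answer involves the function

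$$\Gamma(\alpha)=\begin{cases}H(\alpha)+\alpha,&0<\alpha\le2/3,\\ \log_23,&2/3\le\alpha\le1.\end{cases}$$

## 4 Complexity of the Generalized Fourier Transform

### 4.1 Upper Bound

> **Theorem 4.1 (Fast Transform).** Let $p$ have full support.
>
> 1. The map $f\mapsto\widehat f$ and its inverse can be computed with $O(3^d)$ arithmetic operations.
> 2. If $\deg f\le\alpha d$, all coefficients can be computed with error $2^{-B}$ in time $2^{\max\{1,\Gamma(\alpha)\}d}\operatorname{poly}(d,B)$.

### 4.2 Counting with One Main Effect

**Definition 4.2.** An *$\eta$-system* consists of $m\le\eta n$ multilinear polynomials $q_1,\dots,q_m$ in $n$ variables. They have degree at most $\eta n$ and integer coefficients bounded by $2^n$ in absolute value. The *value* of the system is the integer

$$\Sigma=\sum_{\xi\in\{0,1\}^n}\prod_{j=1}^mq_j(\xi).$$

The next theorem is unconditional.

> **Theorem 4.3 (Embedding).** Let $\alpha\in(0,1]$ and $\delta,\varepsilon\in(0,1)$. There is $\eta>0$ such that, for large $n$, every $\eta$-system can be converted deterministically, in time $O(2^{(1+\varepsilon)d})$, into an $(\alpha,\delta)$-instance and a rational $\kappa\ge2^{-O(d^3)}$ satisfying
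>
> $$d\le\frac{(1+\varepsilon)\,n}{\Gamma(\alpha)},\qquad B=\operatorname{poly}(d),\qquad\left|\frac{\widehat f(\{1\})}{\kappa}-\Sigma\right|\le2^{-d}.$$
>
> If $m$ is fixed and $n$ is large enough in terms of $m$, one can take $\kappa=1$.

**Marginals as Ternary Strings.** Let $x^S\in\{-1,0,1\}^d$ agree with $x$ on $S$ and vanish elsewhere. If $h$ is written as a multilinear polynomial, then $\mathrm E_Sh(x)=h(x^S)$. The marginals therefore range over $3^d$ points. The difficulty is that they have only $2^d$ degrees of freedom. Even the function $c\mapsto c_1^2$ is not multilinear on ternary strings.

Lemma A.2 removes this obstacle. It divides the ternary strings into $2^{\varepsilon d}$ classes. On each class, *every* function of a small constant fraction of the coordinates agrees with a multilinear polynomial.

**Isolating the Count.** Expanding $1/\mathrm E_Sh$ produces products of these polynomials, so $\Sigma$ can be read from $W_h$. A main effect depends instead on $W_h^{-1}$, which mixes this signal with many other terms. Lemma A.3 uses a small fraction of additional features to cancel the unwanted terms. For fixed $m$, it also amplifies the signal to unit size.

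### 4.3 Lower Bound

> **Theorem 4.4 (Optimality).** Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $1\le\gamma<\Gamma(\alpha)$. Consider algorithms that run in time $2^{\gamma d}\operatorname{poly}(d,B)$ on $(\alpha,\delta)$-instances.
>
> 1. Under Assumption 3.1, none computes $\widehat f(\{1\})$ with additive error $1/3$.
> 2. Under Assumption 3.2, none computes $\widehat f(\{1\})$ with additive error $2^{-d^4}$.

Taking $\alpha=1$ excludes time $(3-\varepsilon)^d$. The constant term $\widehat f(\emptyset)$ is a mean and costs $O(2^d)$ operations, so the entire increase in the exponent occurs between orders zero and one.

**Low-Order Approximation.** When $\deg f\le k$, the unpenalized least squares problem truncated at order $k$ has solution $\widehat f$. Theorem 4.4 therefore applies to that problem too. Together, Theorems 4.1 and 4.4 give the following optimal bases for functions of degree at most $k$.

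| $k/d$ | $\le0.227$ | $1/3$ | $1/2$ | $\ge2/3$ |
|---|---|---|---|---|
| Optimal base | $2$ | $2.38\ldots$ | $2.82\ldots$ | $3$ |

**Feature Attribution.** Before normalization, the local indicator of Ferrere et al. (2025) for the first feature is

$$I_1(x)=\sum_{S\ni1}\frac{\widehat f(S)\psi_S(x)}{|S|}.$$

Hierarchical orthogonality gives $\sum_xp(x)\,x_1I_1(x)=\widehat f(\{1\})$. Under Assumption 3.1, the table of $I_1$ therefore cannot be computed with error $1/4$ in time $(3-\varepsilon)^d\operatorname{poly}(B)$.

## 5 Discussion

**Conclusion.** The Generalized Fourier Transform of a table of size $2^d$ can be computed in $O(3^d)$ operations. Under the hyperclique hypothesis, this exponent is optimal. An arbitrarily small constant perturbation of the uniform density thus raises the base from $2$ to $3$, already for a rough estimate of one main effect.

**Limitations & Future Work.** Theorem 4.4 is conditional, and we prove no unconditional running time lower bound. The hard measures are constructed for the purpose and specified with polynomially many bits per entry. The constant-error result uses an ill-conditioned basis, although hardness at high accuracy also occurs for well-conditioned bases (Remark A.4). Our bounds place no obstacle on expansions of fixed order, such as the pairwise ones used in practice. Two questions remain open: the exponent for one fixed measure after preprocessing, and the exponent for structured families such as Ising models.

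## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

*Part 1.* Each marginal probability on fewer than $d$ coordinates is the sum of two marginal probabilities on one more coordinate. All weights $w_S=1/\mathrm E_Sh$ can therefore be tabulated in $O(3^d)$ operations.

We treat the equation $f=\sum_S\beta_S\chi_Sw_S$ for arbitrary positive weights $w_S(x_S)$. For $S\subseteq[d-1]$, let $w_S^\pm$ be $w_{S\cup\{d\}}$ restricted to $x_d=\pm1$. Then

$$f(\cdot,\pm1)=\sum_{S\subseteq[d-1]}\beta_S\chi_Sw_S\;\pm\sum_{S\subseteq[d-1]}\beta_{S\cup\{d\}}\chi_Sw_S^\pm .$$

Evaluating $f$ from $\beta$ thus costs $Y(d)=3Y(d-1)+O(2^d)=O(3^d)$.

Conversely, $f(\cdot,1)-f(\cdot,-1)$ has coefficients $\beta_{S\cup\{d\}}$ for the positive weights $w_S^++w_S^-$. Find these coefficients recursively. Then evaluate their contribution to $f(\cdot,1)$, subtract it, and find the $\beta_S$ recursively. The cost is $Z(d)=2Z(d-1)+O(3^d)=O(3^d)$.

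*Part 2.* Compute $\widetilde f$ and $\widetilde h$ in $O(d2^d)$ operations. Column $S$ of (1) is obtained from $(\widetilde h(T))_{T\subseteq S}$ by two Walsh–Hadamard transforms of size $2^{|S|}$, with entrywise inversion in between. Back substitution over the sets of size at most $\alpha d$ then costs

$$O\Big(d\sum_{j\le\alpha d}\binom dj2^j\Big)\le2^{\Gamma(\alpha)d}\operatorname{poly}(d).$$

The entries of (1) are at most $2^B$ in absolute value, and its diagonal is at least $1$ by Jensen's inequality. Its off-diagonal part strictly lowers the degree, so $\|W_h^{-1}\|\le2^{O(d(d+B))}$. Back substitution in fixed-point arithmetic solves exactly a system whose matrix and right-hand side are perturbed by the rounding errors. A working precision of $\operatorname{poly}(d,B)$ bits therefore suffices. ∎

### A.2 Making Local Functions Multilinear

**Lemma A.1.** Fix an integer $s\ge1$ and a sufficiently small $\sigma>0$. For large $D$, one can find in time $2^{H(5\sigma)D}\operatorname{poly}(D)$ four partitions of $[D]$ whose parts, called *groups*, satisfy the following:

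- There are at most $9D/s$ groups, each of size at most $s$.
- Every set $T$ with $|T|\le5\sigma D$ meets at least $5|T|/2$ groups.

Parts of different partitions count as different groups.

*Proof.* For each partition, send every coordinate independently to one of $\lceil D/s\rceil$ bins, chosen uniformly. Fix $T$ of size $t\le5\sigma D$ and reveal its $4t$ choices in turn. Each choice lands in a bin already hit by $T$ with conditional probability at most $ts/D$.

If $T$ meets fewer than $5t/2$ bins, this happens more than $3t/2$ times. For small $\sigma$, the expected number of failing sets is thus at most

$$\sum_{1\le t\le5\sigma D}\Big(\frac{eD}t\Big)^t2^{4t}\Big(\frac{ts}D\Big)^{3t/2}\le\sum_{t\ge1}\big(16e\,s^{3/2}\sqrt{5\sigma}\big)^t<1 .$$

Given some of the choices, the failure probability of $T$ is computable in polynomial time, since the number of bins hit in each partition is a Markov chain. The method of conditional expectations finds a good assignment within the stated time.

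Finally, split each bin into as few groups of size at most $s$ as possible. This preserves expansion and leaves at most $2D/s+1$ groups per partition. ∎

Let $\mathcal G$ be the collection of groups and put $\Lambda=\{2^i3^j:0\le i,j\le s\}$. For $c\in\{-1,0,1\}^D$, define

$$\Pi_G(c)=\prod_{i\in G}(2+c_i)\in\Lambda .$$

The *signature* of $c$ is $(\Pi_G(c))_{G\in\mathcal G}$. A *pattern* on $T$ is a function $c\mapsto\mathbf 1_{\{c_T=c'_T\}}$ with $c'$ fixed.

**Lemma A.2 (Multilinearization).** Let $|T|\le\sigma D$ and $\lambda\in\Lambda^{\mathcal G}$. Every pattern on $T$ agrees with a multilinear polynomial at all points of signature $\lambda$. This polynomial can be evaluated in time $2^{4\sigma D}\operatorname{poly}(D)$. Its values on $\{-1,1\}^D$ are bounded by $2^{O(D)}$ and have a common denominator $6^{O(D)}$.

*Proof.* We may assume $T\neq\emptyset$.

*Closure.* Starting from $T$, repeatedly add any outside coordinate that belongs to two groups meeting the current set. After $j$ additions, the set meets at most $4|T|+2j$ groups. If $j$ reached $3|T|+1$, a set of size $4|T|+1\le5\sigma D$ would meet at most $10|T|+2$ groups, contradicting Lemma A.1.

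The process therefore ends at a set $T^*$ of size $t\le4|T|$. Every coordinate outside $T^*$ belongs to at most one group meeting $T^*$.

*Ordering.* Every nonempty $U\subseteq T^*$ is met by some group in exactly one point, since otherwise it would meet at most $2|U|$ groups. Remove such points one at a time and reverse the order. This gives an enumeration $i_1,\dots,i_t$ of $T^*$ and distinct groups $G_1,\dots,G_t$ with

$$G_j\cap\{i_1,\dots,i_j\}=\{i_j\}.\tag{2}$$

*Rewriting.* The functions $1$, $c_i$ and $1/(2+c_i)$ form a basis of the functions on $\{-1,0,1\}$. Explicitly, any such function is $g(c_i)=a_0+a_1c_i+a_2/(2+c_i)$, where

$$a_2=3\big(g(1)+g(-1)-2g(0)\big),\quad a_0=g(0)-\frac{a_2}2,\quad a_1=g(1)-a_0-\frac{a_2}3 .$$

At points of signature $\lambda$, we also have

$$\frac1{2+c_{i_j}}=\frac1{\lambda_{G_j}}\prod_{i\in G_j\setminus\{i_j\}}(2+c_i).\tag{3}$$

We maintain a sum of products of univariate functions, starting from the pattern. At step $j=1,\dots,t$, expand the factor at coordinate $i_j$ of each product in the above basis, and apply (3) to the last term. Each product becomes two products, both affine in $c_{i_j}$.

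By (2), no later step changes the factor at $i_j$. A coordinate outside $T^*$ starts with the factor $1$ and is multiplied by $2+c_i$ at most once. At the end, we have at most $2^t$ products whose factors are all affine, so their sum is multilinear.

Each step multiplies the product of the sup norms of the factors by at most a constant depending on $s$. It introduces only a bounded power of $6$ in the denominators. This gives the remaining claims. ∎

### A.3 Cancellation and Amplification

**Lemma A.3.** Fix $\delta\in(0,1/2]$ and an integer $K\ge1$. There is $\rho=\rho(\delta,K)>0$ with the following property. For large $r$, one can compute in time $\operatorname{poly}(r)$ symmetric rational-valued functions $b,v$ on $\{-1,1\}^r$ such that

$$\|b-1\|_\infty\le\delta,\qquad\|v\|\le K^{-r},$$

and such that, with $C=I+W_b$, the numbers $\mu_l=\mathrm E[C^{-l-1}v]$ satisfy

$$\mu_l=-\mathbf 1_{\{l=1\}}\quad(0\le l\le\rho r),\qquad|\mu_l|\le2(4r)^r\quad(l\ge0).$$

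*Proof.* Put $\theta=r^{-3/4}$ and $\varphi(\zeta)=\exp(\tau\cos\zeta)$, where $0<\tau\le\delta/4$ is a fixed rational. Let $b(z)$ be $\varphi(\theta\sum_iz_i)$ rounded to a multiple of $2^{-r}$, with error at most $2^{-r}$.

**Step 1: the matrix on symmetric functions.** Use the basis

$$\phi_k=\frac{(r-k)!}{r!\,\theta^k}\sum_{|T|=k}\chi_T\quad(0\le k\le r),\qquad\|\phi_k\|=\frac{\theta^{-k}}{k!}.$$

The mean of a symmetric function is its coordinate on $\phi_0=1$.

Ignore the rounding for now. For $|T|=k$, we have $\mathrm E_Tb=\varphi_k(\theta\sum_{i\in T}z_i)$, where $\varphi_k(\zeta)=\mathrm E\,\varphi(\zeta+\theta\sum_{i>k}z_i)$. A set of size $k-j$ has $\binom{r-k+j}j$ supersets of size $k$, so (1) gives

$$W_b\phi_k=\sum_{j=0}^k\omega_{k,j}\,\phi_{k-j},\qquad\omega_{k,j}=\frac1{j!\,\theta^j}\,\mathrm E\left[\frac{z_1\cdots z_j}{\varphi_k(\theta\sum_{i\le k}z_i)}\right].$$

Apply the fundamental theorem of calculus in each of $z_1,\dots,z_j$. With independent $U_i$ uniform on $[-1,1]$, this gives

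$$\omega_{k,j}=\frac1{j!}\,\mathbb E\big[(1/\varphi_k)^{(j)}(Y)\big],\qquad Y=\theta\Big(\sum_{i\le j}U_i+\sum_{j<i\le k}z_i\Big).\tag{4}$$

Note that $\mathbb E|Y|\le\theta\sqrt r=r^{-1/4}$.

**Step 2: a Toeplitz limit.** For $R>0$, let $X_R$ be the space of complex sequences with norm $|w|_R=\sum_{k\ge0}|w_k|R^{-k}$. The backward shift $(\mathsf Bw)_k=w_{k+1}$ has norm $R$, and the forward shift $\mathsf F$ has norm $1/R$.

Let $\Phi=1+1/\varphi$, an entire function, and put $C_\infty=\Phi(\mathsf B)$. Let $C_r$ be the infinite matrix whose columns $k\le r$ are those of $C$ in the basis $(\phi_k)$, and whose other columns are those of $C_\infty$.

We claim that $C_r\to C_\infty$ in operator norm on each fixed $X_R$. On the strip $|\operatorname{Im}\zeta|\le3R$, the periodic functions $\varphi$ and $1/\varphi$ are bounded and Lipschitz. Hence $\varphi_k=\varphi+O(r^{-1/4})$ there, uniformly in $k$. For large $r$, real $y$ and $|\zeta|\le2R$, it follows that

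$$\frac1{\varphi_k(\zeta+y)}-\frac1{\varphi(\zeta)}=O(r^{-1/4}+|y|).$$

Cauchy's estimate and (4) yield

$$\left|\omega_{k,j}-\frac{(1/\varphi)^{(j)}(0)}{j!}\right|=O(r^{-1/4})\,(2R)^{-j}.$$

Rounding changes $\omega_{k,j}$ by $O(2^{-r}\theta^{-j}/j!)$. Multiplying by $R^j$ and summing over $j$ bounds the norm of $C_r-C_\infty$ by $O(r^{-1/4}+2^{-r}e^{R/\theta})$. This proves the claim.

**Step 3: a right inverse.** The function $\Phi$ vanishes at any $\zeta_0$ with $\tau\cos\zeta_0=i\pi$. Choose $R_0>|\zeta_0|$ such that $\Phi$ has no zero of modulus $R_0$. Write

$$\Phi(\zeta)=\Phi_0(\zeta)\prod_j(\zeta-\zeta_j),$$

where $|\zeta_j|<R_0$ and $\Phi_0$ has no zero in the closed disc of radius $R_0$.

On $X_{R_0}$, the operator $\Phi_0(\mathsf B)$ is invertible, and $\mathsf B-\zeta_j$ has the right inverse $\mathsf F(I-\zeta_j\mathsf F)^{-1}$. Thus $C_\infty$ has a bounded right inverse. Its kernel contains $(\zeta_0^k)_{k\ge0}$, whose initial entry is $1$. Therefore the map

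$$w\mapsto(w_0,\,C_\infty w)\in\mathbb C\times X_{R_0}$$

has a bounded right inverse, where the product carries the sum of the norms. By Step 2 and a Neumann series, $w\mapsto(w_0,C_rw)$ also has one for large $r$. Its norm is at most a constant $A\ge1$.

Set $R=8KR_0$, and enlarge $A$ so that it also bounds $C_r$ on $X_R$. Choose $\rho\in(0,1)$ such that $L=\lfloor\rho r\rfloor$ satisfies $A^{2L+2}\le2^r$ for large $r$.

Given $y\in\mathbb C^{L+1}$, set $w^{(L+1)}=0$. For $i=L,\dots,0$, let $w^{(i)}$ be the image of $(y_i,w^{(i+1)})$ under the right inverse. Then $w=w^{(0)}$ depends linearly on $y$ and satisfies

$$(C_r^iw)_0=y_i\quad(0\le i\le L),\qquad C_r^{L+1}w=0,\qquad|w|_{R_0}\le A^{L+1}\|y\|_1 .$$

**Step 4: truncation.** Let $\bar w$ keep the entries $k\le r$ of $w$, and identify it with a symmetric function. For $0\le i\le L+1$,

$$|C_r^i(w-\bar w)|_R\le A^{2L+2}(R_0/R)^r\|y\|_1\le(4K)^{-r}\|y\|_1 .\tag{5}$$

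The linear map $y\mapsto(\mathrm E[C^i\bar w])_{i\le L}$ is thus within $(L+1)4^{-r}\le1/2$ of the identity in $\ell_1$ operator norm. Choose $y$ with $\|y\|_1\le2$ such that $\mathrm E[C^i\bar w]=-\mathbf 1_{\{i=L-1\}}$ for all $i\le L$.

Put $v=C^{L+1}\bar w$. Then $\mu_l=\mathrm E[C^{L-l}\bar w]=-\mathbf 1_{\{l=1\}}$ for $l\le L$. Since $\|\phi_k\|\le e^{R/\theta}R^{-k}$, inequality (5) with $i=L+1$ gives

$$\|v\|\le2e^{R/\theta}(4K)^{-r}\le K^{-r}.$$

Taking the real part preserves these properties. In the basis of elementary symmetric polynomials, the conditions on $\|v\|$ and $\mu_0,\dots,\mu_L$ form a rational linear program of size $\operatorname{poly}(r)$. We have shown that it is feasible, so a rational solution $v$ can be found in polynomial time.

**Step 5: the remaining $\mu_l$.** Let $|\zeta|\le1$. In the parity basis, $C-\zeta$ has diagonal entries of modulus at least $1/2$ and off-diagonal entries of modulus at most $2$. The $(\emptyset,T)$ entry of its inverse is a sum over chains $\emptyset=T_0\subsetneq\dots\subsetneq T_j=T$. There are at most $r^r$ chains, and each contributes at most $2\cdot4^r$. Hence

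$$\Big|\sum_{l\ge0}\mu_l\zeta^l\Big|=\big|\mathrm E[(C-\zeta)^{-1}v]\big|\le2(4r)^r .$$

Cauchy's estimate gives the bound on $\mu_l$. ∎

### A.4 Proof of Theorem 4.3

**Parameters.** Choose a rational $0<\alpha'<\min\{\alpha,2/3\}$ and a block length $\ell$ with $\alpha'\ell$ an integer, so that

$$\ell'=\Big\lfloor\log_2\Big(\binom\ell{\alpha'\ell}2^{\alpha'\ell}\Big)\Big\rfloor\quad\text{satisfies}\quad\frac\ell{\ell'}\le\frac{1+\varepsilon/3}{\Gamma(\alpha)} .$$

This is possible by Stirling's formula and the continuity of $\Gamma$. Put

$$D=\ell\lceil n/\ell'\rceil,\qquad\varepsilon'=\tfrac14\min\{\varepsilon/3,\ \alpha-\alpha'\},\qquad r=\lceil\varepsilon'D\rceil .$$

Choose $s$ with $s+1$ a power of two and $18\log_2(s+1)/s\le\varepsilon'$. Next choose $\sigma$ small. Finally, choose $\eta$ small enough that

$$\ell\eta n\le\sigma D,\qquad\eta n\le\varepsilon'D,\qquad\eta n\le\rho(\delta/3,1)\,r/2 .\tag{6}$$

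**Step 1: from bits to ternary words.** Pad $\xi$ with zeros. Encode each block of $\ell'$ bits injectively by a word of $\{-1,0,1\}^\ell$ with exactly $\alpha'\ell$ nonzero entries. Every bit of $\xi$ is then a $0/1$ function of one block, which we extend by zero to invalid words.

By (6), every monomial of $q_j$ becomes a $0/1$ function of at most $\sigma D$ coordinates. The indicator of the valid encodings is a product of $O(1)$ further functions of this kind. Consequently,

$$\Sigma=\sum_{c\in\{-1,0,1\}^D}q(c),\qquad q=\prod_{j=1}^{m+O(1)}q'_j .$$

Each $q'_j$ is a combination of at most $2^{H(\eta)n}3^{\sigma D}$ patterns on at most $\sigma D$ coordinates, with integer coefficients bounded by $2^n$. Moreover, $q(c)=0$ unless $c$ has exactly $\alpha'D$ nonzero entries.

**Step 2: multilinear factors.** Since $|\Lambda|=(s+1)^2$, we can identify $\Lambda^{\mathcal G}$ with $\{-1,1\}^{D'}$, where $D'\le\varepsilon'D$. Let $\chi(\lambda)$ be the product of these $D'$ signs. Let $g_1,\dots,g_M$ be the following functions of $(c,\lambda)$:

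1. For each $q'_j$, the polynomial obtained by applying Lemma A.2 to its patterns.
2. For each of the four partitions and each $\lambda_*\in\Lambda$, the product of $(\Pi_G(c)-\lambda_*)/(\lambda_G-\lambda_*)$ over the groups $G$ of that partition with $\lambda_G\ne\lambda_*$.
3. The two functions $\prod_i(1+2c_i)$ and $\chi(\lambda)\prod_i(2-c_i)$.

There are $M=m+O(1)$ of them, and each is multilinear in $c$.

The product of the functions in item 2 is $1$ if $c$ has signature $\lambda$, and $0$ otherwise. Also, $(1+2c_i)(2-c_i)$ equals $3c_i$ when $c_i=\pm1$ and equals $2$ when $c_i=0$. For $x\in\{-1,1\}^D$ and $S\subseteq[D]$, we obtain

$$\sum_\lambda\chi(\lambda)\,\chi_S(x)\prod_{j=1}^Mg_j(x^S,\lambda)=3^{|S|}2^{D-|S|}\,q(x^S).\tag{7}$$

Regard the $g_j$ as functions on $\{-1,1\}^{D+D'}$, and fix a positive integer $J=2^{O(n)}$ with $J\ge\sum_j\|g_j\|$.

The final dimension will be $d=D+D'+M+r+1$. For large $n$, we have $d-D\le4\varepsilon'D$, and hence $d\le(1+\varepsilon)n/\Gamma(\alpha)$.

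**Step 3: a density that contains the count.** Introduce variables $u\in\{-1,1\}^M$ and set $t=2^{-4d}J^{-M-1}$. Define

$$a=1-t\sum_{j=1}^Mu_j\,g_j(x,\lambda),\qquad F=u_1\cdots u_M\,\chi(\lambda)\sum_{|S|=\alpha'D}\chi_S(x).$$

Then $\mathrm Ea=1$, $\|a-1\|\le tJ$, $\mathrm EF=0$ and $\|F\|\le2^D$. By multilinearity,

$$Q:=\mathrm E[W_aF]=\sum_{|S|=\alpha'D}\mathrm E\left[\frac{u_1\cdots u_M\,\chi(\lambda)\,\chi_S(x)}{1-t\sum_ju_jg_j(x^S,\lambda)}\right].$$

Expand the geometric series and average over $u$. The terms of order below $M$ vanish. The term of order $M$ leaves $M!\,t^M\chi(\lambda)\chi_S(x)\prod_jg_j(x^S,\lambda)$. The higher terms contribute at most $2^{D+1}(tJ)^{M+1}\le t^M2^{-3d}$ in total.

Using (7), we conclude that

$$|Q-\kappa_0\Sigma|\le\kappa_02^{-2d},\qquad\kappa_0=M!\,t^M2^{D-D'}(3/4)^{\alpha'D}\ge t^M2^{-d}.\tag{8}$$

Put $\Delta=W_a-I$. Expanding each $1/\mathrm E_Sa$ in the norm $\|\cdot\|$ gives $\|\Delta\|\le2tJ$. Thus

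$$\|\Delta\|\le2^{-3d},\qquad\|\Delta\|^{M+1}\le t^M,\qquad\mathrm E[\Delta F]=Q .\tag{9}$$

**Step 4: transfer to one main effect.** Take $b(z)$ and $v(z)$ from Lemma A.3, with parameters $\delta/3$ and a constant $K$ specified below. Add one more variable $y$, which will be feature $1$. Define

$$h_0=\begin{cases}a(x,\lambda,u),&y=1,\\ b(z),&y=-1,\end{cases}\qquad h=\frac{h_0}{\mathrm Eh_0},\qquad f=\nu\,y\,F(x,\lambda,u)\,v(z),$$

where $\nu>0$ is a scale factor. Since $\|h_0-1\|_\infty\le\delta/3$, we have $\|h-1\|_\infty\le\delta$. Also, $\deg f\le\alpha'D+(d-D)\le\alpha d$.

Take the part of the expansion of $f$ that is odd in $y$. Only sets containing feature $1$ contribute, and we obtain

$$\nu Fv=\frac{\mathrm Eh_0}2\,\big(W_a\otimes I+I\otimes W_b\big)\sum_{S\not\ni1}\widehat f(S\cup\{1\})\,\chi_S .$$

The operator in parentheses equals $\Delta\otimes I+I\otimes C$. The eigenvalues of $C$ exceed $1$, so the inverse of this operator is the convergent series $\sum_l(-\Delta)^l\otimes C^{-l-1}$. Taking means gives

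$$\widehat f(\{1\})=\frac{2\nu}{\mathrm Eh_0}\sum_{l\ge0}(-1)^l\mu_l\,\mathrm E[\Delta^lF].\tag{10}$$

Let $L=\lfloor\rho(\delta/3,K)\,r\rfloor$. By Lemma A.3 and (9), the terms with $l\le L$ sum to exactly $Q$. If $L\ge M+\sqrt d$ and $d$ is large, the absolute values of the other terms sum to at most

$$4\cdot2^D(4r)^r\,t^M\,2^{-3d(L-M)}\le\kappa_02^{-2d}.$$

With $\kappa=2\nu\kappa_0/\mathrm Eh_0$, equations (8) and (10) then give $|\widehat f(\{1\})/\kappa-\Sigma|\le2^{-d}$.

It remains to choose $K$ and $\nu$.

- *General $m$.* Take $K=1$ and $\nu=2^{-D}$. Then $\|f\|\le1$, and $L\ge M+\sqrt d$ by (6). Since $t\ge2^{-O(d^2)}$, we have $\kappa\ge2^{-O(d^3)}$.
- *Fixed $m$.* Now $M=O(1)$, so $\kappa_0\ge2^{-O(d)}$, with a constant that does not depend on $K$. Take $\nu=\mathrm Eh_0/(2\kappa_0)$, which makes $\kappa=1$. Since $r=\Theta(d)$, a large constant $K$ ensures $\|f\|\le\nu2^DK^{-r}\le1$. The condition $L\ge M+\sqrt d$ holds for large $n$.

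**Step 5: running time.** All table entries are rationals of $\operatorname{poly}(d)$ bits. Once the partitions are known, each entry takes time

$$2^{H(\eta)n}\,3^{\sigma D}\,2^{4\sigma D}\operatorname{poly}(d).$$

For small enough $\sigma$ and $\eta$, the partitions and both tables are therefore produced in time $O(2^{(1+\varepsilon)d})$. ∎

**Remark A.4.** Step 3 already shows that the *inverse* transform is hard at high accuracy under either assumption. Indeed, $Q$ is the uniform mean of the function whose generalized coefficients under the density $a$ are $\widetilde F$, and $O(d^3)$ bits of $Q$ determine $\Sigma$. By (9), $W_a$ has condition number $1+o(1)$.

### A.5 Proof of Theorem 4.4

Suppose that such an algorithm exists. By taking medians, we may assume that it fails with probability at most $2^{-d}$.

Choose $\varepsilon$ with $(1+\varepsilon)^2\gamma<\Gamma(\alpha)$. Let $\eta<1$ be given by Theorem 4.3; we may decrease it freely. Constructing the instance and running the algorithm takes time $O(2^{(1-2\varepsilon_0)n})$, for some $\varepsilon_0>0$ independent of $m$. Since $\Sigma$ is an integer, any approximation of $\widehat f(\{1\})$ within $\kappa/3$ determines it.

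*Part 1.* Fix integers $2\le w\le\eta\ell$. Add isolated vertices so that $N$ is a power of two, and encode an $\ell$-tuple of vertices by $n=\ell\log_2N$ bits.

For each $I\subseteq[\ell]$ of size $w$, let $q_I$ indicate that the vertices indexed by $I$ are distinct and form an edge. Its multilinear expansion has degree at most $wn/\ell\le\eta n$ and integer coefficients bounded by $2^n$. The value of this system is $\ell!$ times the number of cliques.

The number of factors $m=\binom\ell w$ is fixed, so we may take $\kappa=1$. We can then count the cliques in time $O(N^{(1-\varepsilon_0)\ell})$ for all such $w$ and $\ell$. This contradicts Assumption 3.1.

*Part 2.* For large $d$ we have $2^{-d^4}\le\kappa/3$, so we can evaluate every $\eta$-system. Consider a formula with at most $2^{\eta'n}$ clauses, where $\eta'=\eta^2/5$. We use the random polynomials of Razborov (1987) together with isolation and parity counting, as in Björklund et al. (2019). All equations below are over $\mathbb F_2$.

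1. For each clause, draw $\lceil\eta'n\rceil+2$ independent uniform subsets of its literals. Let $l_i$ be their sums, and impose $\prod_i(1+l_i)=0$. Every solution of these equations satisfies the formula. By a union bound, a given satisfying assignment is a solution with probability at least $3/4$.
2. Add $j$ uniformly random affine equations, with $j$ uniform in $\{2,\dots,n+2\}$. A nonempty solution set becomes a singleton with probability $\Omega(1/n)$ (Valiant and Vazirani, 1986).
3. Replace the system by $2n$ uniformly random linear combinations $P_i=0$ of its equations. The solution set is unchanged with probability at least $1-2^{-n}$.
4. Divide the $P_i$ into $\lfloor\eta n\rfloor$ batches of size at most $4/\eta$. For each batch, expand $\prod_i(1+P_i)$ as a multilinear polynomial with coefficients in $\{0,1\}$, and regard it as an integer polynomial $q_j$.

Each $q_j$ has degree at most $(4/\eta)(\eta'n+3)\le\eta n$ for large $n$. We have thus built an $\eta$-system in time $2^{O(H(\eta))n}$, which is within the time bound for small $\eta$. Its value has the same parity as the number of solutions of the final equations.

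This value is odd with probability $\Omega(1/n)$ if the formula is satisfiable, and with probability at most $2^{-n}$ otherwise. Repeating the procedure $n^2$ times decides satisfiability in time $O(2^{(1-\varepsilon_0)n})$, which contradicts Assumption 3.2. ∎
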